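\documentclass[11pt,a4paper]{article}

\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{cite,enumerate,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\m}{\mathfrak m}
\newcommand{\RCD}{\mathrm{RCD}}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\lip}{lip}

\title{On the Continuity of Geodesically Convex Functions on Spaces with Ricci Curvature Bounded Below}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that every geodesically convex function on an $\RCD(K,N)$ space is measurable. If the space is non-collapsed and has no boundary, every such function is locally Lipschitz in the interior of its domain once a single null set, the same for all functions, is removed from the space. No regularity of the function is assumed, and the null set cannot be dispensed with. The proof rests on the construction of iterated geodesic simplices of positive measure. It also shows that every convex set is either null or of full measure in its closure.
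\end{abstract}

\section{Introduction}

A convex function on $\R^n$ is locally Lipschitz wherever it is locally finite \cite[Theorem 10.4]{Rock}. Brunel and Pansu \cite{BP} recently completed the proof of the same statement on Riemannian manifolds. The delicate point is a local upper bound, which they obtain by covering a neighborhood of each point with an iterated geodesic simplex. They ask what remains true in singular spaces. When geodesics can be extended, a local upper bound still implies continuity \cite{LLN,Schesler}, and Schesler \cite{Schesler} established this bound in locally compact Euclidean buildings.

We answer the question for $\RCD(K,N)$ spaces, which include finite dimensional Alexandrov spaces \cite{Pet11} and limits of manifolds with a uniform lower Ricci bound. Their geodesics need be neither extendable nor locally unique, and a convex function can be discontinuous everywhere, even on a convex surface. We show that this is caused by a null set of points that depends only on the space. Outside this set, every finite convex function is lower semicontinuous. In the non-collapsed case without boundary, it satisfies the Euclidean Lipschitz estimate there. In the theory of these spaces, some continuity of convex functions is usually a hypothesis, as in \cite{Sturm18}.

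The closest earlier results concern Alexandrov spaces. There, Lange and Stadler \cite{LS} proved the automatic regularity of affine functions, and we claim no novelty for the measurability of convex sets in that case. Triangle comparison controls how contraction towards a point acts on sets of every dimension. A Ricci bound directly controls only sets of positive measure, whereas all the intermediate stages of an iterated simplex may be null. This is the main difficulty.

Several of our tools are borrowed. We regularize distance functions by the obstacle problem of Gigli and Mosconi \cite{GM}. We then use a variant of the flow estimate of Bru\`e and Semola \cite{BS}, which builds on \cite{CDL,AT}; see \cite{CN,Deng} for other estimates along geodesics. The passage from positive to full measure adapts an argument from \cite{CH,Kell}. The use of degree theory to make a gradient flow surjective comes from Alexandrov geometry \cite{Pet07}.

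\section{Main result}

Let $(X,d,\m)$ be an $\RCD(K,N)$ space with $N<\infty$: it satisfies the curvature-dimension condition $\mathrm{CD}(K,N)$ and $W^{1,2}(X)$ is a Hilbert space. We assume that $K\le0$, that $\m$ has full support and that $X$ is not a point. Then $X$ is proper and geodesic. The words null and measurable refer to the completion of $\m$. Geodesics are minimizing and parametrized on $[0,1]$ with constant speed. We write $d_F$ for the distance to a point or a set $F$.

A set is \textit{geodesically convex} if it contains every geodesic between any two of its points. A function $f:X\to\R\cup\{\infty\}$ is \textit{geodesically convex} if $f(\gamma(t))\le(1-t)f(\gamma(0))+tf(\gamma(1))$ for every geodesic $\gamma$ and every $t$. Its domain is $f^{-1}(\R)$. We say \textit{weakly convex} when the condition is only required of one geodesic between any two points. By the Arzel\`a--Ascoli theorem, weak convexity passes to closures. It also passes to the lower semicontinuous envelope
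$$\bar f(x)=\sup_{r>0}\ \inf_{B(x,r)}f,$$
provided that $\bar f>-\infty$.

The following notion replaces the geodesically interior points of \cite{BP}.

\begin{definition}
A point $x\in X$ is \emph{essentially interior} if, for every null set $Z$, there are a geodesic $\gamma$ and $s\in(0,1)$ such that $\gamma(s)=x$ and $\gamma(t)\notin Z$ for a dense set of $t\in[0,1]$. We denote by $X^\circ$ the set of these points.
\end{definition}

On a Riemannian manifold, polar coordinates show that $X^\circ=X$. Following \cite{DPG}, we call $X$ \textit{non-collapsed} if $\m$ is the $N$-dimensional Hausdorff measure. In that case, its boundary $\partial X$ is the closure of the set of points at which some tangent cone is a Euclidean half-space.

\begin{theorem}\label{thm:main}
The set $X\setminus X^\circ$ is null. Let $f$ be a geodesically convex function whose domain is not null. Let $\Omega$ be an open set on which $f$ is finite almost everywhere, for instance the interior of its domain.
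\begin{enumerate}[(i)]
\item The function $f$ is measurable and bounded below on bounded sets. It agrees with $\bar f$ almost everywhere in $X$, and at every point of $\Omega\cap X^\circ$.
\item If $X$ is non-collapsed and $\Omega\cap\partial X=\emptyset$, then $\bar f$ is finite and locally Lipschitz on $\Omega$. More precisely, for every closed ball $\bar B=\bar B(y,r)\subset\Omega$ and every $y'\in\bar B$,
\begin{equation}\label{eq:lip}
\bar f(y)-\bar f(y')\le\frac{\sup_{\bar B}\bar f-\inf_{\bar B}\bar f}{r}\,d(y,y').
\end{equation}
\end{enumerate}
\end{theorem}

We deduce Part (i) from a statement about sets.

\begin{theorem}\label{thm:sets}
Every weakly convex set $C\subset X$ is measurable. In fact, either $C$ or $\bar C\setminus C$ is null.
\end{theorem}

The proofs use the following known facts. Below, $c$ denotes a positive constant that may change from line to line.

\begin{enumerate}[(A)]
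\item For $r\le R$, $\m(B(x,R))\le ce^{cR}(R/r)^N\m(B(x,r))$. For Lipschitz $\zeta$, the minimal weak gradient $|\nabla\zeta|$ equals the pointwise Lipschitz constant $\lip\zeta$ almost everywhere. Lipschitz functions are dense in $W^{1,2}$. All of this holds in any $\mathrm{CD}(K,N)$ space \cite{Sturm06,Rajala,Cheeger}.

\item Wasserstein geodesics between absolutely continuous measures are unique. For every $p$, almost every $x$ is joined to $p$ by a unique geodesic \cite{GRS}. When the geodesic $\gamma$ from $x$ to $p$ is unique, we set $T_p(x,t)=\gamma(t)$. This is a continuous function of $(p,x,t)$ on a Borel set. For bounded Borel $A$ and $t<1$,
$$T_p(\cdot,t)_\#(\m|_A)\le c(1-t)^{-N}\m,$$
where $c$ depends only on $K$, $N$ and a bound on the diameter of $A\cup\{p\}$ \cite{Sturm06}.

\item There are an integer $n\ge1$, disjoint bounded Borel sets $U_1,U_2,\ldots$ covering almost all of $X$, and bi-Lipschitz embeddings $\phi_i:U_i\to\R^n$ such that $(\phi_i)_\#(\m|_{U_i})$ is equivalent to the Lebesgue measure on $\phi_i(U_i)$ \cite{MN,KellM,BS}. By Lebesgue differentiation, it follows that for almost every $x$, the ratio $\m(B(x,r))/r^n$ stays between two positive constants as $r\to0$.

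\item If $F$ is closed and nonempty, the distributional Laplacian of $d_F$ is bounded above by a constant on each set $\{\delta<d_F<L\}$ with $\delta>0$ \cite{Gigli15}.

\item If $\eta$ is in the domain $D(\Delta)$ of the $L^2$ Laplacian, it has a Hessian in $L^2$, which vanishes outside the support of $\eta$. For bounded Lipschitz $\alpha,\beta\in D(\Delta)$ whose Laplacians are in $W^{1,2}$, one has \cite{Gigli18}
$$\int\big(\langle\nabla\eta,\nabla\alpha\rangle\Delta\beta+\langle\nabla\eta,\nabla\beta\rangle\Delta\alpha\big)\,d\m=\int\big(\Delta\eta\,\langle\nabla\alpha,\nabla\beta\rangle-2\Hess\eta(\nabla\alpha,\nabla\beta)\big)\,d\m.$$

\item For $s\le1$, the heat semigroup $P_s$ maps functions bounded by $1$ to $cs^{-1/2}$-Lipschitz functions \cite{AGS}. Its kernel $k_s$ is continuous and symmetric, and $k=k_s(x,\cdot)$ satisfies \cite{JLZ,Davies}
$$k\ge\frac{e^{-d_x^2/(3s)}}{c\,\m(B(x,\sqrt s))},\qquad k+\sqrt s\,|\nabla k|+s|\Delta k|\le\frac{c\,e^{-d_x^2/(5s)}}{\m(B(x,\sqrt s))}.$$

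\item Let $V:X\to\R$ be continuous, bounded below and geodesically convex. From each point $z_0$ starts a curve $z_t=\Phi_t(z_0)$ such that
$$\tfrac{d}{dt}\tfrac12d(z_t,w)^2\le V(w)-V(z_t)$$
for all $w$ and almost all $t>0$ \cite{Sturm18}. Such curves are unique on every time interval, and the $\Phi_t$ form a semigroup of $1$-Lipschitz maps. The right speed $\sigma(t)$ of the curve exists for $t>0$, is nonincreasing, and satisfies \cite{MS}
$$V(z_0)-V(z_t)=\int_0^t\sigma^2,\qquad V(z_t)-V(w)\le\sigma(t)\,d(z_t,w).$$

\item Let $X$ be non-collapsed, so that $n=N$. A point is \textit{regular} if its tangent cone is $\R^n$. The non-regular points outside $\partial X$ form a set of Hausdorff dimension at most $n-2$, which is empty if $n=1$ \cite{DPG}. There is $\varepsilon_n>0$ such that, if $|K|r^2\le\varepsilon_n$ and $B(x,r)$ is within Gromov--Hausdorff distance $\varepsilon_nr$ of a ball of radius $r$ in $\R^n$, then $B(x,r/2)$ is a topological $n$-manifold \cite{CC,KapM}.
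\end{enumerate}

We now adapt the iterated barycenters of \cite{BP}.

\begin{definition}
For $p_0,\ldots,p_n\in X$ and $t_1,\ldots,t_n\in(0,1)$, set $b_0=p_0$ and $b_k=T_{p_k}(b_{k-1},t_k)$, as long as the geodesics involved are unique. The \emph{iterated simplex} spanned by $p_0,\ldots,p_n$ is the set of all points $b_n$ obtained in this way.
\end{definition}

An iterated simplex is a continuous image of a Borel set, so it is measurable. It lies in every weakly convex set that contains its vertices. The key step is the following.

\begin{lemma}\label{lem:main}
Let $Y\subset X$ be closed and weakly convex, and let $D$ be a countable dense subset of $Y$. For almost every $p_0\in Y$, there are $p_1,\ldots,p_n\in D$ such that the iterated simplex spanned by $p_0,\ldots,p_n$ has positive measure.
\end{lemma}

To prove it, we need to differentiate the maps $T_p$. In the next two lemmas, $p$ is fixed and $x_t=T_p(x,t)$.

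\begin{lemma}\label{lem:basic}
\begin{enumerate}[(i)]
\item Let $A,E$ be Borel sets and let $t_j\to0$. If $x_{t_j}\in E$ for all $j$ and almost all $x\in A$, then $A\setminus E$ is null.
\item If $\zeta$ is Lipschitz, then for almost every $(x,t)$,
$$\frac{d}{dt}\zeta(x_t)=-\frac{d_p(x_t)}{1-t}\,\langle\nabla d_p,\nabla\zeta\rangle(x_t).$$
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume that $A$ is bounded. By (B), the measures $T_p(\cdot,t_j)_\#(\m|_A)$ are at most $c\,\m|_E$ for large $j$. They converge weakly to $\m|_A$, so $\m|_A\le c\,\m|_E$.

(ii) The curve $x_t$ has speed $\ell=d_p(x_t)/(1-t)$. By (A) and (B), for almost every $(x,t)$ and every rational $\varepsilon$,
$$\ell-\varepsilon\frac d{dt}\zeta(x_t)\le\ell\,|\nabla(d_p+\varepsilon\zeta)|(x_t)\le\ell\Big(1+\varepsilon\langle\nabla d_p,\nabla\zeta\rangle+\frac{\varepsilon^2}2|\nabla\zeta|^2\Big)(x_t).$$
Let $\varepsilon\to0$ from both sides.
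\end{proof}

\begin{lemma}\label{lem:lusin}
Almost all of $X\times(0,1)$ is covered by countably many Borel sets on which $T_p$ is Lipschitz.
\end{lemma}

\begin{proof}
Fix $0<\delta<L/2$ and $0<\tau<1$. Let $Z$ be the compact set of points $x$ with $\delta\le d_p(x)\le L-\delta$ that lie on a geodesic of length $L$ issuing from $p$. Let $A$ be the set of $x\in Z$ such that $x_t$ is defined and $(1-\tau)d_p(x)\ge\delta$. Then $x_t\in Z$ for $x\in A$ and $t\le\tau$.

By Lemma~\ref{lem:basic}(i), almost every point is interior to a geodesic issuing from $p$. Hence countably many of the sets $A\times[0,\tau]$ cover almost all of $X\times(0,1)$. It suffices to treat one of them, with $\m(A)>0$. Constants may now depend on $p,\delta,L,\tau$.

\medskip\noindent\textit{Step 1: a potential with bounded Laplacian.}
Choose a smooth nondecreasing function $\chi:\R\to\R$ such that $\chi'(r)=r$ on $[\delta,L-\delta]$, $\chi'=0$ outside $[\delta/2,L-\delta/2]$, and $\chi(L)=0$. With $F=\{d_p\ge L\}$, set
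$$u^+=\chi(d_p),\qquad u^-=\chi(L-d_F).$$
These functions are Lipschitz and compactly supported. We have $u^-\le u^+$, with equality on $Z$. By (D) and the chain rule, $\Delta u^+\le\Lambda$ and $\Delta u^-\ge-\Lambda$ for some $\Lambda>0$.

Let $\eta$ minimize $\int|\nabla\eta|^2d\m$ among the functions in $W^{1,2}$ with $u^-\le\eta\le u^+$. Put $J(w)=\int(\frac12|\nabla w|^2+\Lambda w)\,d\m$, and let $w\ge\eta$ be a compactly supported Sobolev function. The bound on $\Delta u^+$ gives $J(\max(w,u^+))\ge J(u^+)$. By locality of gradients,
$$J(w)=J(\min(w,u^+))+J(\max(w,u^+))-J(u^+)\ge J(\min(w,u^+))\ge J(\eta).$$
The last inequality holds because $\eta\le\min(w,u^+)\le u^+$. Thus $\Delta\eta\le\Lambda$, and symmetrically $\Delta\eta\ge-\Lambda$.

The identity $\eta=P_1\eta-\int_0^1P_s\Delta\eta\,ds$ and (F) show that $\eta$ is Lipschitz. Since $\eta=u^+$ on $Z$, we have $\nabla\eta=d_p\nabla d_p$ almost everywhere on $Z$. Therefore, for Lipschitz $\zeta$ and almost every $(x,t)\in A\times[0,\tau]$,
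\begin{equation}\label{eq:flow}
\frac d{dt}\zeta(x_t)=-\frac{\langle\nabla\eta,\nabla\zeta\rangle(x_t)}{1-t}.
\end{equation}
By (E), the function $h=|\Hess\eta|+|\Delta\eta|$ is in $L^2$ and has compact support. Its centered maximal function $Mh$ is thus locally square integrable.

\medskip\noindent\textit{Step 2: a heat kernel estimate.}
For $\sigma\le1$, set
$$a_\sigma(x,y)=\langle\nabla\eta,\nabla k_\sigma(y,\cdot)\rangle(x),\qquad Q_\sigma(x,y)=\frac{e^{-d(x,y)^2/(10\sigma)}}{\m(B(x,\sqrt\sigma))}.$$
We claim that, for almost every $(x,y)$,
\begin{equation}\label{eq:comm}
|a_\sigma(x,y)+a_\sigma(y,x)|\le c\big(1+Mh(x)+Mh(y)\big)\big(Q_\sigma(x,y)+Q_\sigma(y,x)\big).
\end{equation}
For $0<s\le\sigma/2$, let $\alpha=k_{\sigma-s}(y,\cdot)$, $\beta=k_s(x,\cdot)$ and $I_{x,y}(s)=\int\langle\nabla\eta,\nabla\alpha\rangle\beta\,d\m$. As $s\to0$, the function $x\mapsto I_{x,y}(s)$ converges to $a_\sigma(\cdot,y)$ in $L^2$. An integration by parts and (E) give
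\begin{align*}
I_{x,y}'(s)&=\int\big(\langle\nabla\eta,\nabla\alpha\rangle\Delta\beta-\langle\nabla\eta,\nabla\Delta\alpha\rangle\beta\big)\,d\m\\
&=\int\big(\Delta\eta\,\langle\nabla\alpha,\nabla\beta\rangle-2\Hess\eta(\nabla\alpha,\nabla\beta)+\beta\,\Delta\alpha\,\Delta\eta\big)\,d\m.
\end{align*}
Since $s\le\sigma/2$, we have for every $z$
$$\frac{d(x,z)^2}{5s}+\frac{d(y,z)^2}{5\sigma}\ge\frac{d(x,z)^2}{10s}+\frac{d(x,y)^2}{10\sigma}.$$
A decomposition into annuli and (A) give $\int h\,Q_s(x,\cdot)\,d\m\le c\,Mh(x)$. Hence, by (F),
$$|I'_{x,y}(s)|\le c\big((s\sigma)^{-1/2}+\sigma^{-1}\big)Mh(x)\,Q_\sigma(y,x).$$
Integrating in $s$ yields $|a_\sigma(x,y)-I_{x,y}(\sigma/2)|\le c\,Mh(x)\,Q_\sigma(y,x)$. The same holds with $x$ and $y$ exchanged. Finally,
$$|I_{x,y}(\sigma/2)+I_{y,x}(\sigma/2)|=\Big|\int\Delta\eta\;k_{\sigma/2}(x,\cdot)\,k_{\sigma/2}(y,\cdot)\,d\m\Big|\le\Lambda k_\sigma(x,y).$$
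This proves \eqref{eq:comm}.

\medskip\noindent\textit{Step 3: comparison of two trajectories.}
Let $G=\sum_{j\ge0}4^jk_{4^{-j}}$. The series converges locally uniformly off the diagonal. If $0<r=d(x,y)\le2L$, then up to multiplicative constants,
\begin{equation}\label{eq:G}
G(x,y)\asymp\sum_{j\ge0}4^j\big(Q_{4^{-j}}(x,y)+Q_{4^{-j}}(y,x)\big)\asymp\frac1{r^2\,\m(B(x,r))}.
\end{equation}
Indeed, the terms with $2^{-j}\ge r$ are bounded by a geometric series, and the others are controlled by (A) and the Gaussian factor. The first term with $2^{-j}\le r$ gives the lower bounds.

Write $k_\sigma(x,y)=\int k_{\sigma/2}(z,x)k_{\sigma/2}(z,y)\,d\m(z)$ and apply \eqref{eq:flow} to each factor. The bounds in (F) justify differentiating under the integral. For almost every $(x,y,t)\in A\times A\times[0,\tau]$, we get
$$\frac d{dt}k_\sigma(x_t,y_t)=-\frac{a_\sigma(x_t,y_t)+a_\sigma(y_t,x_t)}{1-t}.$$
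By (B), we may apply \eqref{eq:comm} at $(x_t,y_t)$. Also by (B), $H(x)=\int_0^\tau(1+Mh(x_t))\,dt$ is finite for almost every $x\in A$. Sum over $\sigma=4^{-j}$ and use \eqref{eq:G}. For almost every pair $(x,y)$, and as long as $x_t\ne y_t$, the function $\log G(x_t,y_t)$ is absolutely continuous with derivative bounded in absolute value by $c(1+Mh(x_t)+Mh(y_t))$. In particular, it stays bounded and the two curves do not meet. Thus
$$G(x_t,y_t)\ge e^{-c(H(x)+H(y))}G(x,y)\qquad\text{for all }t\le\tau.$$

For $l\ge1$, let $A_l$ be the set $\{x\in A:H(x)\le l\}$ intersected with the support of the restriction of $\m$ to it. By continuity, $G(x_t,y_t)\ge e^{-2cl}G(x,y)$ for \emph{all} $x,y\in A_l$ and $t\le\tau$ with $x_t\neq y_t$. Let $X_l$ be the set of $x$ such that $r^n/l\le\m(B(x,r))\le lr^n$ for all $r\le2L$. If $x,y\in A_l$ and $x,x_t\in X_l$, then \eqref{eq:G} gives
$$d(x_t,y_t)^{n+2}\le c_l\,d(x,y)^{n+2}.$$
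Since $d(y_t,y_{t'})\le L|t-t'|$, the map $T_p$ is Lipschitz on $\{(x,t):x\in A_l\cap X_l,\ t\le\tau,\ x_t\in X_l\}$. By (B) and (C), these sets cover almost all of $A\times[0,\tau]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Translate the sets $\phi_i(U_i)$ so that they are disjoint. This identifies almost all of $X$ with a Borel subset of $\R^n$, in a way that preserves null sets. Extend each $\phi_i$ to a Lipschitz map on $X$, and define $v_p=-d_p\langle\nabla d_p,\nabla\phi_i\rangle\in\R^n$ on $U_i$.

Call a Borel map between Euclidean sets \textit{Lusin} if almost all of its domain is covered by countably many Borel pieces on which it is Lipschitz. Its differential is defined almost everywhere, as the differential of a Lipschitz extension from the relevant piece. If the inner map pulls null sets back to null sets, then a composition of two Lusin maps is Lusin and the chain rule holds almost everywhere. By Lemma~\ref{lem:lusin} and (B), this applies to all the compositions below.

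\medskip\noindent\textit{Step 1: the differential of $T_p$.}
The partial differential $D_xT_p$ is invertible almost everywhere. Indeed, for fixed $t$, the area formula shows that the set where it is singular has a null image, so this set is null by (B). Lemma~\ref{lem:basic}(ii) gives $\partial_tT_p=v_p(T_p)/(1-t)$.

Now differentiate the identity $T_p(T_p(x,s),t)=T_p(x,s+t-st)$ in $s$. For almost every $(x,s,t)$, we find that
$$D_xT_p(y,t)\,v_p(y)=v_p(T_p(y,t))\qquad\text{at }y=T_p(x,s).$$
By Lemma~\ref{lem:basic}(i), applied for fixed $t$, this holds for almost every $(y,t)$. Consequently, almost everywhere,
\begin{equation}\label{eq:dT}
\partial_tT_p(x,t)=\frac{D_xT_p(x,t)\,v_p(x)}{1-t}.
\end{equation}

\medskip\noindent\textit{Step 2: for almost every $x\in Y$, the vectors $v_p(x)$, $p\in D$, span $\R^n$.}
Fix a chart $\phi:U\to\R^n$ with bi-Lipschitz constant $\lambda$. Let $\tilde d_p$ be a $\lambda$-Lipschitz extension of $d_p\circ\phi^{-1}$ to $\R^n$. By (A), for almost every $x$, the identity
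$$\lip(a\,d_p+\xi\cdot\phi)(x)=|a\nabla d_p+\xi\cdot\nabla\phi|(x)$$
holds for all rational $(a,\xi)$, hence for all $(a,\xi)\in\R\times\R^n$.

We use this at points $x$ such that $x$ and $\phi(x)$ are density points of $U$ and $\phi(U)$. For $a=0$ and $\xi\ne0$, the left side is positive. So the Gram matrix $\mathcal M(x)$ of the gradients of the components of $\phi$ is invertible. For $a=-1$ and $\xi=D\tilde d_p(\phi(x))$, the left side vanishes. Therefore
$$v_p(x)=-d_p(x)\,\mathcal M(x)\,D\tilde d_p(\phi(x)).$$

It remains to show that the $D\tilde d_p$, $p\in D$, span $\R^n$ almost everywhere on $\phi(U\cap Y)$. If not, there are a unit vector $e$ and a set $P\subset\phi(U\cap Y)$ of positive measure on which $|\partial_e\tilde d_p|\le1/(2\lambda)$ for all $p\in D$. By Fubini's theorem, we can choose $z\in P$ such that $0$ is a density point of $\{s:z+se\in P\}$. For small positive $s$ in this set,
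$$\sup_{p\in D}|\tilde d_p(z+se)-\tilde d_p(z)|\le\frac s{2\lambda}+o(s).$$
Since $D$ is dense in $Y$, the left side equals $d(\phi^{-1}(z+se),\phi^{-1}(z))\ge s/\lambda$, a contradiction.

\medskip\noindent\textit{Step 3: increasing the rank.}
Given $p_1,\ldots,p_k\in D$, regard $b_k$ as a Lusin function of $(p_0,t_1,\ldots,t_k)$. Let $J_k$ be the $n\times k$ matrix of its derivatives in $t_1,\ldots,t_k$. The chain rule and \eqref{eq:dT} give
\begin{equation}\label{eq:jac}
J_k=D_xT_{p_k}(b_{k-1},t_k)\,\Big(\,J_{k-1}\ \Big|\ \frac{v_{p_k}(b_{k-1})}{1-t_k}\,\Big).
\end{equation}
There are only countably many choices of vertices in $D$. Hence, for almost every $(p_0,t)\in Y\times(0,1)^n$, the following hold for all of them at once: each $b_k$ is defined, it is a point of $Y$ at which Step 2 applies, and \eqref{eq:jac} holds with an invertible first factor. For such $(p_0,t)$, choose $p_1,\ldots,p_n$ successively so that $v_{p_k}(b_{k-1})$ is not in the range of $J_{k-1}$. Then $J_n$ is invertible.

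By Fubini's theorem and countability, for almost every $p_0\in Y$, a single choice of vertices and a single Lipschitz piece of $b_n$ work for a set of $t$ of positive measure. On this set, $t\mapsto b_n$ agrees with a Lipschitz map whose Jacobian does not vanish. By the area formula, its image has positive measure.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
Assume that $C$ is not null. Apply Lemma~\ref{lem:main} to $Y=\bar C$ and to a countable dense set $D\subset C$. Since $C$ is not contained in the exceptional null set, we can take $p_0\in C$. Hence $C$ contains a measurable set of positive measure.

Choose a Borel set $C_0\subset C$ such that every measurable subset of $C\setminus C_0$ is null, and a bounded Borel set $A\subset C_0$ with $\m(A)>0$. For $p\in C$ and $t<1$, the set $T_p(A,t)$ is a measurable subset of $C$. So (B) gives
$$T_p(\cdot,t)_\#(\m|_A)\le c(1-t)^{-N}\m|_{C_0}.$$
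If $p_j\to p$, then $T_{p_j}(q,t)\to T_p(q,t)$ for almost every $q$. The inequality therefore extends to all $p\in Y$. In particular, for every $p\in Y$ and $t<1$, we have $T_p(q,t)\in C_0$ for almost every $q\in A$.

Now $T_p(q,t)=T_q(p,1-t)$. By Fubini's theorem, there is $q\in A$ such that $T_q(p,1/j)\in C_0$ for all $j\ge2$ and almost all $p\in Y$. By Lemma~\ref{lem:basic}(i), $Y\setminus C_0$ is null.
\end{proof}

Part (ii) of Theorem~\ref{thm:main} needs two more lemmas, both of a standard kind.

\begin{lemma}\label{lem:sub}
If $Y\subset X$ is closed, weakly convex and not null, then $(Y,d,\m|_Y)$ is an $\RCD(K,N)$ space whose measure has full support.
\end{lemma}

\begin{proof}
Contracting a subset of $Y$ of positive measure towards any point of $Y$ shows that the support is full. Two absolutely continuous measures on $Y$ are joined by a Wasserstein geodesic within $Y$. By (B), it is their only geodesic in $X$, so $Y$ inherits $\mathrm{CD}(K,N)$. At a density point of $Y$, a Lipschitz function and its restriction to $Y$ have the same pointwise Lipschitz constant. By (A), the parallelogram identity passes from $W^{1,2}(X)$ to $W^{1,2}(Y)$.
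\end{proof}

\begin{lemma}\label{lem:degree}
Let $X$ be non-collapsed and let $\bar B=\bar B(y,r)$ be disjoint from $\partial X$. Let $H_t:\bar B\to X$, $t\in[0,1]$, be a homotopy with $H_0(x)=x$ and $d(H_t(x),x)\le\rho<r$ for all $x,t$. Then $H_1(\bar B)\supset B(y,r-\rho)$.
\end{lemma}

\begin{proof}
Let $B=B(y,r)$ and let $S$ be the set of points of $B$ with no neighborhood homeomorphic to $\R^n$. By (H), $S$ is a closed nowhere dense subset of $B$ of covering dimension at most $n-2$. If the conclusion fails, there is an open set $W\subset B(y,r-\rho)\setminus S$, homeomorphic to $\R^n$, that misses $H_1(\bar B)$.

The $H_t$ are maps of compact pairs $(\bar B,\bar B\setminus B)\to(X',X'\setminus W)$, where $X'=\bar B(y,2r)$. In \v Cech cohomology with $\mathbb Z/2$ coefficients, $H_1$ induces the zero map. In degree $n$, $H_0$ induces the composition
$$\mathbb Z/2=\check H^n_c(W)\longrightarrow\check H^n_c(B\setminus S)\longrightarrow\check H^n_c(B).$$
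The first arrow is injective by Poincar\'e duality. The second is injective because $\check H^{n-1}_c(S)=0$. This contradicts homotopy invariance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textit{The set $X^\circ$.}
Let $p,q$ be independent random points whose laws are equivalent to $\m$, and let $\gamma$ be the almost surely unique geodesic from $p$ to $q$. For $0<s<t<1$,
$$\gamma(t)=T_p(q,1-t),\qquad\gamma(s)=T_{\gamma(t)}(p,s/t).$$
Two applications of (B) show that the law of $(\gamma(s),\gamma(t))$ is absolutely continuous with respect to $\m\otimes\m$.

Fix a rational $s\in(0,1)$ and condition on $\gamma(s)=x$. For almost every $x$ with respect to the law of $\gamma(s)$, the conditional law of $\gamma(t)$ is absolutely continuous for every rational $t\in(0,1)\setminus\{s\}$. Any such $x$ belongs to $X^\circ$. So there is a Borel set $E\subset X^\circ$ that almost surely contains $\gamma(s)=T_q(p,s)$ for all rational $s\in(0,1)$. Fixing a suitable $q$ and applying Lemma~\ref{lem:basic}(i), we see that $X\setminus E$ is null.

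\medskip\noindent\textit{Part (i).}
Some sublevel set $\{f<a_0\}$ is not null. By Theorem~\ref{thm:sets}, it contains a bounded Borel set $A$ of positive measure. For every $p$ in the domain of $f$,
\begin{equation}\label{eq:cone}
f\le(1-t)a_0+tf(p)\qquad\text{on }T_p(A,t).
\end{equation}
Taking $t$ close to $1$ and using (B), we see that no nonempty set $C_a=\{f<a\}$ is null. The set $\{\bar f<f\}$ is contained in $\bigcup_{a\in\mathbb Q}(\overline{C_a}\setminus C_a)$, which is null by Theorem~\ref{thm:sets}. Hence $f=\bar f$ almost everywhere, and $f$ is measurable.

Suppose that $f(p_j)\to-\infty$ along a bounded sequence. The sets $T_{p_j}(A,1/2)$ lie in a fixed ball, and their measures are bounded below by (B). By \eqref{eq:cone}, the measure of $\{f<a\}$ in this ball does not tend to $0$ as $a\to-\infty$, which is impossible. So $f$ is bounded below on bounded sets, and $\bar f$ is weakly convex.

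Let $x\in\Omega\cap X^\circ$. Let $Z$ be the null set consisting of $x$, the points where $f\ne\bar f$, the points of $\Omega$ where $f=\infty$, and the points joined to $x$ by more than one geodesic. Take $\gamma$ and $s$ as in the definition of $X^\circ$, and choose $s_-<s<s_+$ with $\gamma(s_\pm)\in\Omega\setminus Z$. Then $f\circ\gamma$ is finite and convex on $[s_-,s_+]$, hence continuous at $s$. The geodesic from $x$ to $\gamma(s_+)$ is unique, so $\bar f$ satisfies the convexity inequality along it. Letting $t\downarrow s$ with $\gamma(t)\notin Z$, we obtain
$$f(x)=\lim f(\gamma(t))=\lim\bar f(\gamma(t))\le\bar f(x)\le f(x).$$

\medskip\noindent\textit{Part (ii): the upper bound.}
Let $g=\kappa\max(\bar f-a,0)$, where $\kappa>0$ and $a\in\R$. Its epigraph $\mathcal E=\{(x,h):h\ge g(x)\}$ is a closed, weakly convex, non-null subset of $X\times\R$, which is an $\RCD(K,N+1)$ space \cite{EKS}. By Lemma~\ref{lem:sub}, we can apply (G) on $\mathcal E$ to the height function $V(x,h)=h\ge0$. Let $\Phi_t$ be its flow. Since $V$ is $1$-Lipschitz, the flow has speed at most $1$. Vertical segments satisfy the inequality in (G) with equality, so
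$$\Phi_t(x,h)=(x,h-t)\qquad\text{for }0\le t\le h-g(x).$$

For $x$ in the domain of $g$ and $s\in\R$, it follows that
$$\Psi_s(x)=\Phi_{h-s}(x,h),\qquad h\ge\max(g(x),s),$$
does not depend on $h$. Using a common value of $h$, we see that $\Psi_s(x)$ is $1$-Lipschitz in $x$ and in $s$. So $\Psi_s$ extends, with values in $\mathcal E$, to the closure of the domain of $g$. This closure contains $\Omega$.

Let $H_s$ be the $X$-component of $\Psi_s$. Then $H_s(x)=x$ as soon as $s\ge g(x)$. By equicontinuity, $H_s$ tends to the identity as $s\to\infty$, uniformly on any closed ball $\bar B=\bar B(y,r)\subset\Omega$. For large $s_0$, Lemma~\ref{lem:degree} applies to the homotopy $(H_s)_{s_0\le s\le\infty}$ with $\rho=r/2$. Thus the compact set $\Psi_{s_0}(\bar B)\subset\mathcal E$ has a point above every point of $B(y,r/2)$. This shows that $g$, and hence $\bar f$, is locally bounded above on $\Omega$.

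\medskip\noindent\textit{Part (ii): the estimate.}
Let $a=\inf_{\bar B}\bar f$ and $\omega=\sup_{\bar B}\bar f-a$. Both are now known to be finite, and we may assume that $\omega>0$. Fix $0<\varepsilon<\rho<r$ and take $\kappa=\varepsilon/\omega$, so that $\bar B\times\{\varepsilon\}\subset\mathcal E$.

Run the flow from this set for the time $\theta=\rho^2/\varepsilon$. Along each trajectory, $\int_0^\theta\sigma^2\le\varepsilon$. Its length is therefore at most $\sqrt{\theta\varepsilon}=\rho$, and its final speed is at most $\sqrt{\varepsilon/\theta}=\varepsilon/\rho$. By Lemma~\ref{lem:degree}, one of these trajectories ends at a point $(y,h)$, where necessarily $h\ge g(y)$. By (G), for $y'\in\bar B$,
$$h-g(y')\le\frac\varepsilon\rho\big(d(y,y')+|h-g(y')|\big).$$
Hence $g(y)-g(y')\le\varepsilon\,d(y,y')/(\rho-\varepsilon)$, that is,
$$\bar f(y)-\bar f(y')\le\frac{\omega}{\rho-\varepsilon}\,d(y,y').$$
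Letting $\varepsilon\to0$ and $\rho\to r$ gives \eqref{eq:lip}. Applying \eqref{eq:lip} to nearby points in both orders shows that $\bar f$ is locally Lipschitz.
\end{proof}

We record three consequences. In the first, there is no exceptional set, and $X$ may be collapsed or have boundary.

\begin{corollary}
A function $f:X\to\R$ that is affine along every geodesic is continuous.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(i) for $f$ and $-f$, the function $f$ is continuous at every point of $X^\circ$. Let $x_j\to x$ be any convergent sequence. By (B), there is a point $q$ joined to $x$ by a unique geodesic, whose midpoint $z$ is in $X^\circ$. Any midpoints $z_j$ of $q$ and $x_j$ converge to $z$. Hence $f(x_j)=2f(z_j)-f(q)\to f(x)$.
\end{proof}

The second is an analog of \cite[Theorem 10.8]{Rock}. Statements of this type underlie the consistency of convex $M$-estimators \cite{Brunel}.

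\begin{corollary}
Let $X$ be non-collapsed without boundary. If geodesically convex functions $f_j:X\to\R$ converge almost everywhere to a finite limit, then they converge uniformly on bounded subsets of $X^\circ$.
\end{corollary}

\begin{proof}
The function $F=\sup_jf_j$ is geodesically convex and finite almost everywhere. Since $\bar f_j\le\bar F$, Theorem~\ref{thm:main} bounds the $\bar f_j$ from above on bounded sets, uniformly in $j$. The function $\inf_jf_j$ is measurable and finite almost everywhere. So the argument following \eqref{eq:cone}, with $A\subset\{F<a_0\}$, gives a uniform lower bound. By \eqref{eq:lip}, the $\bar f_j$ are uniformly Lipschitz on bounded sets. They converge on a dense set, hence uniformly on bounded sets, and $f_j=\bar f_j$ on $X^\circ$.
\end{proof}

The third is a counterpart of the covering lemma of \cite{BP}. The convex hull of a set is the smallest geodesically convex set that contains it.

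\begin{corollary}
If $X$ is non-collapsed, every regular point has a neighborhood $U$ such that $U\cap X^\circ$ lies in the convex hull of a finite set.
\end{corollary}

\begin{proof}
Let $x$ be regular, and choose $r$ so that the hypotheses of (H) hold with $\varepsilon_n/2$ in place of $\varepsilon_n$. Set $U=B(x,r/2)$. Take a dense sequence in $X$ that starts with $x$ and the vertices of an iterated simplex of positive measure. Let $C_k$ be the convex hull of its first $k$ terms.

For large $k$, Lemma~\ref{lem:sub} shows that $\overline{C_k}$ is a non-collapsed $\RCD(K,n)$ space, and (H) applies to its ball of radius $r$ about $x$. So $\overline{C_k}\cap U$ is an $n$-manifold that is closed in the connected $n$-manifold $U$. By invariance of domain, it equals $U$. By Theorem~\ref{thm:sets}, $U\setminus C_k$ is null. Every point of $U\cap X^\circ$ thus lies on a geodesic between two points of $C_k$.
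\end{proof}

\section{Beyond essentially interior points}

The exceptional set in Theorem~\ref{thm:main} cannot be omitted. Let $X$ be a closed convex surface in $\R^3$, with its intrinsic metric, that has a dense sequence of distinct conical points $q_1,q_2,\ldots$. It is a non-collapsed $\RCD(0,2)$ space without boundary. No nonconstant geodesic has a conical point in its interior. Set $f(q_j)=j$, and $f=0$ elsewhere. Then $f$ is geodesically convex, and it is unbounded on every nonempty open set.

The boundary must also be excluded in Part (ii). On the Euclidean disc $x^2+(y-1)^2\le1$, let $f(x,y)=x^2/y$ and $f(0,0)=0$. This function is convex and lower semicontinuous. It tends to $2$ as the origin is approached along the circle, so $\bar f=f$ is not continuous.

Non-collapsing was used in Theorem~\ref{thm:main} only through Lemma~\ref{lem:degree}. Hence Part (ii) also holds in a collapsed space, provided that $\Omega$ is a topological $k$-manifold outside a relatively closed, nowhere dense set of covering dimension at most $k-2$. We make no Lipschitz claim for arbitrary collapsed spaces.

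Finally, the first vertex in Lemma~\ref{lem:main} has to be generic. For this reason, we do not know whether a null geodesically convex subset of an $\RCD(K,N)$ space can be dense.

\end{document}
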